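# Asynchronous Partially Personalized Federated Learning: The Price of Delay Is a Fourth Root of a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Mishchenko, Islamov, Gorbunov and Horváth showed that asynchronous training converges on arbitrarily heterogeneous data once the model is *overpersonalized*. With $M$ active clients and delays up to $\tau$, their stepsize has order $1/(L\sqrt{M\tau})$. We determine how far this can be improved. The same algorithm keeps its convergence guarantee for stepsizes up to order $1/(LM\Psi)$, where
$$\Psi\asymp\Big(\log\frac{\tau}{M}\Big)^{1/4}\Big(\log\log\frac{\tau}{M}\Big)^{1/2}.$$
A matching construction shows that both factors are necessary. For every $M\ge2$, the worst-case cumulative loss under the best constant stepsize is $\Theta(LD^2M\Psi)$, where $D$ is the initial distance to a solution. If the stepsize grows by a further factor of order $(\log\log(\tau/M))^{1/4}$, the method can diverge in mean square. In particular, no constant stepsize tolerates arbitrary delays.

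## 1 Introduction

A Federated Learning server can avoid waiting for slow devices by applying each update as soon as it arrives. Heterogeneous data makes this risky, since the slow clients may be exactly those whose gradients differ most from the rest.

Mishchenko et al. [1] address heterogeneity by splitting the model into shared parameters $\theta$ and private parameters $w$. Client $m$ computes $w_m^*(\theta)\in\arg\min_w f_m(\theta,w)$, and the goal is to
$$\text{find }\theta^*\text{ such that }F_m(\theta^*)=0\text{ for all }m,\qquad F_m(\theta)=\nabla_1f_m(\theta,w_m^*(\theta)).$$
The problem is *overpersonalized* when a single $\theta^*$ is optimal for every client. Their method, Asynchronous FFGG (Fine-tuning Followed by Global Gradient), keeps $M$ sampled clients busy. It takes a step of constant size $\gamma$ whenever one of them returns a value of $F_m$.

### 1.1 Motivation and formulation

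Let $F=\mathbb E_mF_m$, and suppose each $F_m$ is $\frac1L$-cocoercive. For stepsizes up to order $1/(L\sqrt{M\tau})$, [1, Theorem 3 and Appendix C] gives
$$\min_{t<R}\mathbb E\|F(\theta_t)\|^2=O\Big(\frac{LD^2}{\gamma R}\Big).$$
Even when all clients are equally fast, delays have order $M$. Uneven speeds therefore cost a factor $\sqrt{\tau/M}$ in this bound.

If overpersonalization removed the effect of heterogeneity altogether, one might expect this factor to disappear. The introduction of [1] indeed speaks of convergence under arbitrary delays. We ask what the correct factor is.

### 1.2 Our objective

For $\tau\ge M$, define
$$K=\log_2\frac{2\tau}{M},\qquad \Psi=K^{1/4}\sqrt{\log_2(2K)}.$$
We prove three results about the unmodified algorithm.

1. The factor $\sqrt{\tau/M}$ can be replaced by $\Psi$, even when delays depend on the clients' data (Theorem 1).
2. A stepsize of order $1/\big(LM(K\log K)^{1/4}\big)$ can cause exponential divergence in mean square (Theorem 2).
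3. The factor $\Psi$ is optimal for the cumulative loss, up to an absolute constant (Theorem 3).

### 1.3 Related work

**Asynchronous optimization.** Earlier constant-stepsize guarantees scale linearly with the maximum delay [2]. For nonconvex objectives, Koloskova et al. [3] reduced this to $\sqrt{M\tau}$, which is also the dependence in [1]. The maximum delay can be removed by assuming bounded gradients or, for homogeneous data, by adapting the stepsize to each delay [3, 4, 5]. Recent work also uses clipping [6] and momentum [7], and [8] studies delay-independent constant stepsizes for the unmodified method. We assume no uniform bound on gradients, variance or heterogeneity. Theorem 2 rules out a delay-independent stepsize in this setting.

**Interpolation.** Tyurin [9] studies asynchronous time complexity under weak and strong interpolation, with fixed workers and additive noise. Our question concerns sampled clients and the effect of staleness itself. To our knowledge, the bound of [1] is the best previous guarantee for this algorithm on this class.

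**Techniques.** The upper bound uses virtual iterates [10], comparison with earlier iterates as in [11], and a good-$\lambda$ argument [12]. Pairing pending gradients with squared displacements is inspired by the $U^2$–$V^2$ duality of [13]. The resulting displacement estimate is related in spirit to path-length bounds for gradient descent [14]. The lower bound uses the familiar fact that many small projections can turn a vector while barely shortening it. This fact also drives constructions for products of projections [15] and continual learning [16].

## 2 Theory

**Notation.** Clients are drawn from a distribution $\mathcal P$. The excess loss after fine-tuning and its mean are
$$\varphi_m(\theta)=\min_wf_m(\theta,w)-\min_{\theta',w}f_m(\theta',w),\qquad \Phi=\mathbb E_m\varphi_m.$$
We assume $\|\theta_0-\theta^*\|\le D$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $s\wedge t=\min(s,t)$. As in the asynchronous theorem of [1], fine-tuning is exact.

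**Definition 1 (Asynchronous FFGG).** At time $t=0,1,\dots$, the server draws $m_t\sim\mathcal P$ independently of the history $\mathcal F_t$. It issues job $t$, whose answer is $g_t=F_{m_t}(\theta_t)$. The answer to job $j$ arrives at a stopping time $a_j$, and
$$\theta_t=\theta_0-\gamma\sum_{j:\,a_j\le t}g_j.$$
The schedule is *$(M,\tau)$-admissible* if $1\le a_j-j\le\tau$ for all $j$, and each time lies in at most $M$ of the intervals $[j,a_j)$.

In the algorithm of [1], no answer arrives before time $M$ and exactly one arrives at each time $t\ge M$. We call such schedules *standard*. Round $r$ of [1] is our time $r+M-1$, and the two notions of maximum delay differ by at most $M$. Our upper bound covers all admissible schedules. Our lower bounds use only standard ones.

**Assumption 1.** For all $m,\theta,\theta'$,
$$\langle F_m(\theta)-F_m(\theta'),\theta-\theta'\rangle\ge\tfrac1L\|F_m(\theta)-F_m(\theta')\|^2.$$

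**Assumption 2.** There is a point $\theta^*$ with $\varphi_m(\theta^*)=0$ for all $m$.

**Assumption 3.** Each $\varphi_m$ is continuous.

The first two assumptions are those of [1]. The third holds whenever $f_m(\cdot,w)$ is smooth uniformly in $w$, as in all three examples of [1]. It gives the following version of Danskin's theorem. All proofs are in the appendix.

**Proposition 1.** *Under Assumptions 1–3, $\varphi_m$ is convex and $L$-smooth, and $F_m=\nabla\varphi_m$. In particular,*
$$\|F_m(\theta)\|^2\le2L\varphi_m(\theta),\qquad \varphi_m(\theta)\le\langle F_m(\theta),\theta-\theta^*\rangle.\tag{1}$$

The analysis in [1] treats $F_m$ as a general cocoercive operator. Our improvement uses the fact that it is a gradient. The lower bounds use clients of the following form.

**Example 1.** Let $\mathcal C$ be a closed convex cone with projection $\Pi_{\mathcal C}$, and let $0<L'\le L$. The loss
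$$f_m(\theta,w)=L'\|\theta-w\|^2+L'\operatorname{dist}(w,\mathcal C)^2$$
is smooth, jointly convex, and strongly convex in $w$. Its minimizer in $w$ is $(\theta+\Pi_{\mathcal C}\theta)/2$. Hence
$$\varphi_m(\theta)=\tfrac{L'}2\operatorname{dist}(\theta,\mathcal C)^2,\qquad F_m(\theta)=L'(\theta-\Pi_{\mathcal C}\theta).$$
Any population of such clients satisfies Assumptions 1–3 with $\theta^*=0$.

### 2.1 Convergence with a much larger stepsize

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, under Assumptions 1–3, every $(M,\tau)$-admissible schedule and every $\gamma\le c_0/(LM\Psi)$ satisfy*
$$\sum_{t<R}\mathbb E\,\Phi(\theta_t)\le\frac{D^2}{\gamma},\qquad \min_{t<R}\mathbb E\|F(\theta_t)\|^2\le\frac{2LD^2}{\gamma R}\qquad\text{for all }R\ge1.$$
*For a fixed $R\ge M$, one may replace $\tau$ by $\tau\wedge R$ in $\Psi$.*

Thus, with a known horizon and no bound on delays, the squared residual is
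$$O\Big(\frac{L^2D^2M(\log R)^{1/4}(\log\log R)^{1/2}}{R}\Big).$$
Setting $\tau=R$ in [1] gives only $O(L^2D^2\sqrt{M/R})$.

### 2.2 The remaining dependence on delay is necessary

**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. Suppose $M\ge2$, $\tau\ge C_2M$, and*
$$\gamma\ge\frac{C_1}{LM\,(K\log_2(2K))^{1/4}}.$$
*Then there are a finite population from Example 1, an initial point, and a standard $(M,\tau)$-admissible schedule such that*
$$\mathbb E\|F(\theta_t)\|^2\ge\kappa\varrho^{\,t}\qquad\text{for all }t\ge0.$$
*Here $\kappa>0$ and $\varrho>1$ depend on the instance.*

For any fixed $\gamma>0$ and $M\ge2$, the hypothesis holds once $\tau$ is large enough. The instance has dimension at most $K$. Its delays depend only on time and on which clients were drawn.

Let $S(\gamma)$ be the supremum of $\sum_{t\ge0}\mathbb E\Phi(\theta_t)$ over all dimensions, populations satisfying Assumptions 1–3, initial points within distance $D$ of $\theta^*$, and standard $(M,\tau)$-admissible schedules. Equivalently, $S(\gamma)$ is the smallest constant for which the average excess loss is at most $S(\gamma)/R$ at every horizon $R$.

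**Theorem 3.** *There are absolute constants $c_1,C_2>0$ such that, for $M\ge2$, $\tau\ge C_2M$ and every $\gamma>0$,*
$$S(\gamma)\ge\frac{c_1D^2}{\gamma}\exp\big(c_1(\gamma LM\Psi)^4\big).$$
*Moreover, for all $\tau\ge M\ge2$,*
$$\inf_{\gamma>0}S(\gamma)\asymp LD^2M\Psi.$$

The stepsize range of Theorem 1 is therefore optimal up to a constant, including its iterated logarithm.

### 2.3 Where the fourth root comes from

We give an informal account of the construction. Put $\beta\approx\gamma LM$ and $\lambda\approx\log(1/\beta)$. Clients with geometrically decreasing probabilities act on successive time scales, and about $K$ scales fit below the maximum delay. Turning the iterate through an angle $\zeta$ on one scale loses a fraction of order $\zeta^2$ of its norm.

First, $\lambda$ scales each turn the iterate through $c\beta$, for a small constant $c$. The schedule holds back $M-1$ gradients during this turn. Their sum is almost tangential and has relative size $c\beta^2\lambda$.

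Next, $k\approx1/(c^2\beta^2\lambda)$ scales complete a quarter turn. The held updates now point outward. Releasing them gains order $c\beta^2\lambda$, while the two turns lost only order $c^2\beta^2\lambda$.

Repeating this in $K/k$ successive planes multiplies the norm by $\exp(\Omega(K\beta^4\lambda^2))$. The exponent reaches order one at $\beta\asymp1/\Psi$.

## 3 Conclusion

Under overpersonalization, uneven delays cost Asynchronous FFGG a factor of order $\Psi$ in cumulative loss. This is far below the previous $\sqrt{\tau/M}$, but it is unbounded.

The lower bounds concern this algorithm with a constant stepsize, and their constants are large. The matching rate is for cumulative loss. For the best-iterate residual, we prove the upper bound and the stepsize obstruction, but not a matching rate. Divergence is proved in mean square, and its threshold is located only up to a factor $(\log\log(\tau/M))^{1/4}$. Closing this gap and allowing inexact fine-tuning remain open.

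## Appendix A. Proof of Proposition 1

Using $w_m^*(\theta)$ as a candidate minimizer at $\theta+sv$ gives
$$\varphi_m(\theta+sv)-\varphi_m(\theta)\le s\langle F_m(\theta),v\rangle+o(s).$$
By Assumption 1, $F_m$ is monotone and $L$-Lipschitz. The continuous function
$$s\mapsto\varphi_m(\theta+sv)-\int_0^s\langle F_m(\theta+rv),v\rangle\,dr$$
therefore has nonpositive upper right Dini derivative everywhere, so it is nonincreasing. Traversing the segment backwards shows that it is constant. Hence $\nabla\varphi_m=F_m$, and $\varphi_m$ is convex and $L$-smooth. The inequalities (1) follow because its minimum value is $\varphi_m(\theta^*)=0$. ∎

For the remark after Assumption 3, suppose every $f_m(\cdot,w)$ is $L_1$-smooth. Then $\varphi_m-\frac{L_1}2\|\cdot\|^2$ is a finite-valued infimum of concave functions. It is therefore concave and continuous.

## Appendix B. The upper bound

### B.1 Preliminaries

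Fix $R$ and assume $\gamma LM\Psi\le1$. Then $\gamma L\le1$ and $(\gamma L)^2\sqrt K\le1$. All iterates up to time $R$ are bounded random variables, since $\|g_t\|\le L\|\theta_t-\theta^*\|$. Write $\Phi_t=\Phi(\theta_t)$. By (1),
$$\|F(\theta_t)\|^2\le\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le2L\Phi_t.\tag{2}$$

Define the pending set, the virtual iterate and the gap by
$$P_t=\{j:j<t<a_j\},\qquad x_t=\theta_0-\gamma\sum_{j<t}g_j,\qquad u_t=\theta_t-x_t=\gamma\sum_{j\in P_t}g_j.$$
Let $\operatorname{osc}(s,t)$ be the diameter of $\{x_s,\dots,x_t\}$. For $0\le j<R$, put
$$\bar a_j=a_j\wedge R,\qquad\delta_j=\operatorname{osc}(j,\bar a_j),\qquad\omega_j=\gamma\|g_j\|\delta_j+M\gamma^2\|g_j\|^2.$$
Let $\nu$ be the random measure on $\{0,\dots,R-1\}$ with masses
$$\nu_v=\gamma\Phi_v+\frac\gamma L\|g_v\|^2+\omega_v+\sum_{j:\,a_j=v+1}\omega_j.$$
Finally, set
$$\mathcal E=\gamma\,\mathbb E\sum_{t<R}\Phi_t,\qquad W=\mathbb E\sum_{j<R}\omega_j,\qquad N=D^2+3\mathcal E+2W.$$
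By (2) and admissibility,
$$D^2+\mathbb E\nu[0,R)\le N,\qquad\sum_{j<R}\mathbb E\nu[j,\bar a_j)\le MN.\tag{3}$$

For $r\le R$, exchanging the order of summation gives
$$\sum_{v<r}\langle g_v,u_v\rangle=\sum_{j<r}\langle g_j,x_{j+1}-x_{a_j\wedge r}\rangle\le\sum_{j<r}\|g_j\|\delta_j.$$
Expanding $\|x_{v+1}-\theta^*\|^2$ and using (1), we obtain
$$\|x_r-\theta^*\|^2+2\gamma\sum_{v<r}\varphi_{m_v}(\theta_v)\le D^2+2\sum_{j<r}\omega_j.$$
Consequently,
$$2\mathcal E\le D^2+2W,\qquad\operatorname{osc}(0,t)^2\le4D^2+8\nu[0,t).\tag{4}$$
It remains to show that $W$ is a small fraction of $N$.

### B.2 Movement over one interval

The first lemma is a standard good-$\lambda$ estimate [12]. We include its proof.

**Lemma 1.** *Let $Y$ be a real square-integrable martingale, started at zero, with finitely many increments $\Delta_v=Y_{v+1}-Y_v$. Put $Y^*=\max_v|Y_v|$ and $Q=\sum_v(\Delta_v^2+\mathbb E[\Delta_v^2\mid\mathcal F_v])$. For $0<\epsilon\le1$,*
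$$\mathbb E\big((Y^*)^2-9Q/\epsilon\big)_+\le36\epsilon\,\mathbb E\sum_v\Delta_v^2.$$

*Proof.* Fix $y>0$, and let $\sigma$ be the first time $|Y|>y$. Form a martingale $\widetilde Y$ by keeping only those increments $\Delta_v$ for which
$$v\ge\sigma\qquad\text{and}\qquad\sum_{r\le v}\mathbb E[\Delta_r^2\mid\mathcal F_r]\le\epsilon y^2.$$
Its terminal second moment is at most $\epsilon y^2\,\mathbb P(Y^*>y)$.

If $Y^*>3y$ and $Q\le\epsilon y^2$, then $|Y_\sigma|\le2y$, so $\max|\widetilde Y|>y$. Kolmogorov's maximal inequality gives
$$\mathbb P(Y^*>3y,\ Q\le\epsilon y^2)\le\epsilon\,\mathbb P(Y^*>y).$$
Integrate with respect to $y^2$ and apply Doob's $L^2$ inequality. ∎

**Lemma 2.** *There are random variables $Z(s,t)\ge0$ such that, on every sample path and for all $0\le s\le t\le R$,*
$$\operatorname{osc}(s,t)^2+\|\theta_t-\theta_s\|^2\lesssim\gamma(t-s)\Phi_s+\nu[s,t)+Z(s,t).\tag{5}$$
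*For stopping times $\sigma\le\sigma'\le R$,*
$$\mathbb EZ(\sigma,\sigma')\le72(\gamma L)^2\,\mathbb E\sum_{\sigma\le v<\sigma'}\gamma\Phi_v.\tag{6}$$

*Proof.* Write $V=\nu[s,t)$ and $X=\max_{s\le v\le t}\|x_v-x_s\|$. For $s\le v\le t$, the difference $u_v-u_s$ involves at most $2M$ jobs. Each was issued in $[s,t)$ or arrived in $(s,t]$. By Cauchy–Schwarz, $\|u_v-u_s\|\le\sqrt{2V}$.

For $s\le r\le t$,
$$\|x_r-x_s\|^2=\sum_{v=s}^{r-1}\Big(\gamma^2\|g_v\|^2+2\gamma\langle g_v,u_v-u_s\rangle+2\gamma\langle g_v,\theta_s-\theta_v\rangle\Big).$$
The first terms sum to at most $V$. The second terms sum to
$$2\gamma\sum_{j=s}^{r-1}\langle g_j,x_{j+1}-x_{a_j\wedge r}\rangle-2\gamma\sum_{j\in P_s,\ a_j<r}\langle g_j,x_{a_j}-x_r\rangle\le2V+4X\sqrt V.$$

For the third terms, convexity gives $\langle F(\theta_v),\theta_s-\theta_v\rangle\le\Phi_s$. To handle the noise, define
$$\Theta_v=\max_{s\le v'\le v}\|\theta_{v'}-\theta_s\|,\qquad\Delta_v=\gamma\Big\langle g_v-F(\theta_v),\frac{\theta_s-\theta_v}{\Theta_v}\Big\rangle,$$
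with $0/0=0$. Let $Y$ be the martingale with increments $\Delta_v$ for $s\le v<t$. The sequence $\Theta_v$ is nondecreasing and at most $X+\sqrt{2V}$. Summation by parts therefore yields
$$\sum_{v=s}^{r-1}\Theta_v\Delta_v\le2(X+\sqrt{2V})Y^*.$$
Altogether,
$$X^2\le3V+4X\sqrt V+2\gamma(t-s)\Phi_s+4(X+\sqrt{2V})Y^*.$$
By Young's inequality, $X^2\lesssim\gamma(t-s)\Phi_s+V+(Y^*)^2$.

With $Q$ as in Lemma 1, set $Z(s,t)=\big((Y^*)^2-9Q/(\gamma L)\big)_+$. By (2),
$$\frac Q{\gamma L}\le\sum_{v=s}^{t-1}\Big(\frac{2\gamma}L\|g_v\|^2+6\gamma\Phi_v\Big)\le6V.$$
This proves (5).

For stopping times, the vector $\mathbf 1_{\{\sigma\le v<\sigma'\}}(\theta_\sigma-\theta_v)/\Theta_v$ is $\mathcal F_v$-measurable and has norm at most one. Lemma 1 with $\epsilon=\gamma L$, together with (2), gives (6). ∎

### B.3 Movement while a job is pending

**Lemma 3.** $\displaystyle\mathbb E\sum_{j<R}\delta_j^2\lesssim M\sqrt K\,N.$

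*Proof.* Put $p=\lceil\sqrt K\rceil+2$ and $h_k=2^kM$. Let $k_j$ be the least $k\ge1$ with $\bar a_j-j\le h_k$, so that $k_j\le K$. Set $l_j=\max(1,k_j-p)$.

We split the lifetime of job $j$ into an initial piece and at most $p$ dyadic pieces. Define
$$H_j=\operatorname{osc}\big(j,(j+h_{l_j})\wedge R\big),\qquad t_{jk}=(j+h_{k+1})\wedge\bar a_j,$$
and $B_{jk}=\operatorname{osc}(j+h_k,t_{jk})$ for $1\le k<k_j$. Then
$$\delta_j^2\le2H_j^2+2p\sum_{l_j\le k<k_j}B_{jk}^2.\tag{7}$$

*Dyadic pieces.* Apply (5) to $[s,t_{jk}]$ and average over the $h_{k-1}$ integers $s\in[j+h_{k-1},j+h_k)$. Since $t_{jk}-s\le3h_{k-1}$,
$$B_{jk}^2\lesssim\nu[j+h_{k-1},t_{jk})+\frac1{h_{k-1}}\sum_sZ(s\wedge\bar a_j,t_{jk}).$$
The right side is defined and nonnegative for every $k\ge1$, and both arguments of $Z$ are stopping times. The intervals $[j+h_{k-1},t_{jk})$ lie in $[j,\bar a_j)$ and cover each point at most twice. Summing and using (6) and (3) gives
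$$\mathbb E\sum_{j,k}B_{jk}^2\lesssim MN.\tag{8}$$

*Initial pieces.* Write $h=h_{l_j}$ and $I_j=(j-2h,j+2h)$. If $j\ge h$, apply (5) to $[s,(s+2h)\wedge R]$ and average over $s\in(j-h,j]$:
$$H_j^2\lesssim\nu(I_j)+\frac1h\sum_{j-h<s\le j}Z\big(s,(s+2h)\wedge R\big).\tag{9}$$
If $j<h$, then $0\in I_j$, and (4) gives $H_j^2\le4D^2+8\nu(I_j)$.

We next bound the overlap of the intervals $I_j$. Fix a time $v$. At most $8M$ jobs have $l_j=1$ and $v\in I_j$.

For $l\ge2$, consider the jobs with $v\in I_j$ and $l\le l_j\le l+p-3$. With $H=h_{l+p-2}$, each satisfies
$$|j-v|<H,\qquad\bar a_j-j>h_{l_j+p-1}\ge2H.$$
All these jobs are active at time $v+H$, so there are at most $M$ of them. At most $\sqrt K+1$ such blocks cover all levels $l_j\ge2$. Thus $v$ lies in at most $10M\sqrt K$ of the intervals $I_j$.

By (3), the terms involving $D^2$ and $\nu(I_j)$ have total expectation $O(M\sqrt KN)$.

For each level $l$ and start $s$, the same count shows that $Z(s,(s+2h_l)\wedge R)$ occurs in (9) for at most $8M$ jobs. Summing (6) over all $s$ and all $l\le K$ bounds the expected contribution of these terms by
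$$O\big(MK(\gamma L)^2\mathcal E\big)=O(M\sqrt KN).$$
Combining these bounds with (7) and (8) proves the lemma. ∎

Let $n=\lceil\log_2(2K)\rceil$. Let $z_j$ be the projection of $\theta_j$ onto the nonempty closed convex set $\{\Phi\le2^{-n}\Phi_j\}$, and put
$$\mu_j=\min\{\delta_j,\|\theta_j-z_j\|\}.$$

**Lemma 4.** $\displaystyle\mathbb E\sum_{j<R}\mu_j^2\lesssim MnN.$

*Proof.* Fix $j$ and define stopping times
$$\sigma_0=j,\qquad\sigma_{i+1}=\bar a_j\wedge\inf\{t\ge\sigma_i:\Phi_t\le\Phi_{\sigma_i}/2\}.$$
By construction,
$$\gamma(\sigma_{i+1}-\sigma_i)\Phi_{\sigma_i}\le2\nu[\sigma_i,\sigma_{i+1}).$$

If $\sigma_n=\bar a_j$, then $\delta_j\le\sum_{i<n}\operatorname{osc}(\sigma_i,\sigma_{i+1})$. Otherwise $\Phi_{\sigma_n}\le2^{-n}\Phi_j$, and so $\|\theta_j-z_j\|\le\sum_{i<n}\|\theta_{\sigma_{i+1}}-\theta_{\sigma_i}\|$.

In both cases, Cauchy–Schwarz and (5) give
$$\mu_j^2\lesssim n\sum_{i<n}\big(\nu[\sigma_i,\sigma_{i+1})+Z(\sigma_i,\sigma_{i+1})\big).$$
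By (6), $\mathbb E\mu_j^2\lesssim n\,\mathbb E\nu[j,\bar a_j)$. Now apply (3). ∎

### B.4 Proof of Theorem 1

Set $\widetilde g_j=F_{m_j}(z_j)$. Since $z_j$ is $\mathcal F_j$-measurable, (1) gives
$$\mathbb E\|\widetilde g_j\|^2\le2L\,2^{-n}\,\mathbb E\Phi_j.$$
Either $\mu_j=\delta_j$, or $\|g_j\|\le\|\widetilde g_j\|+L\mu_j$. In both cases,
$$\|g_j\|\delta_j\le\|g_j\|\mu_j+\|\widetilde g_j\|\delta_j+L\mu_j\delta_j.$$

Write $\chi=\gamma LM$. Cauchy–Schwarz, (2), and Lemmas 3 and 4 yield
$$W\lesssim\Big(\sqrt{\chi n}+\sqrt{\chi2^{-n}\sqrt K}+\chi\sqrt n\,K^{1/4}+\chi\Big)N\lesssim\sqrt{\chi\Psi}\,N.$$
The last step uses $n\lesssim\Psi$, $2^{-n}\sqrt K\le1$, $\sqrt nK^{1/4}\lesssim\Psi$ and $\chi\Psi\le1$.

For small enough $c_0$, we obtain $W\le N/10$. By (4), $N\le\frac52D^2+5W$. Hence $W\le D^2/2$ and $\mathcal E\le D^2$. The residual bound follows from (2).

The maximum delay was used only to bound $\bar a_j-j$, which is also at most $R$. This proves the last assertion. ∎

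## Appendix C. The lower bounds

Let $b=M-1\ge1$. Take $0<\beta\le\min(\beta_0,\gamma Lb)$, where $\beta_0$ is a small absolute constant. Define
$$\eta=\frac\beta b,\qquad\lambda=\Big\lfloor\tfrac12\log_2\tfrac1\beta\Big\rfloor,\qquad\alpha=10^{-5}\beta,\qquad G=\lambda\alpha,$$
$$k=\Big\lceil\frac\pi{2\alpha G}\Big\rceil,\qquad J_*=1+\Big\lceil2k\ln\tfrac1\beta\Big\rceil,\qquad\varepsilon=2^{-6k}.$$
Thus $k\asymp1/(\beta^2\log(1/\beta))$. For small enough $\beta_0$, we have $1\le\lambda\le k$, $G\le\pi/8$, and
$$\frac{21}\beta(1+\beta)^{J_*}\le2^k,\qquad\frac{8J_*+4}\beta\le2^k,\qquad(1-\eta)^{1/(\varepsilon\eta)-b}\le e^{1-1/\varepsilon}\le\varepsilon G.\tag{10}$$

**Proposition 2.** *Let $J$ be an integer with $2\le J\le J_*$ and $\tau\ge2^{64kJ}M$. There are a finite population from Example 1 in dimension $J+1$ and an initial point of norm $D$ with the following properties.*

*(a) Some standard $(M,\tau)$-admissible schedule satisfies*
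$$\gamma\sum_t\mathbb E\Phi(\theta_t)\ge\frac{D^2}{100}e^{2(J-1)/k}.$$

*(b) If $J=J_*$, some such schedule satisfies the conclusion of Theorem 2.*

### C.1 The population and the schedule

Put $d=J+1$ and $L'=\eta/\gamma\le L$. The dynamics are positively homogeneous, so we may take $\theta_0=e_1+e_d$ and $D^2=2$.

An undelayed step by a client with cone $\mathcal C$ is the map
$$T_{\mathcal C}=(1-\eta)I+\eta\Pi_{\mathcal C}.$$
We use the following standard properties of projections.

- $T_{\mathcal C}$ is nonexpansive and fixes $\mathcal C$, and $T_{\mathcal C}-I$ is $\eta$-Lipschitz.
- $T_{\mathcal C}$ multiplies the distance to $\mathcal C$ by $1-\eta$. It does not increase the distance to any subset of $\mathcal C$.
- If $e\in\mathcal C$, neither $T_{\mathcal C}$ nor $\Pi_{\mathcal C}$ decreases the inner product with $e$.

**Clients.** For $1\le i\le J$ and $0\le s\le\pi/2$, define
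$$\mathcal C(i,s)=\big\{z\in\mathbb R^d:\ z_1=\dots=z_{i-1}=0,\ (z_i,z_{i+1})=r(\cos s',\sin s')\text{ for some }r\ge0,\ s'\in[s,\tfrac\pi2]\big\}.$$
The clients form the following groups.

| Group | Cones, in order |
|---|---|
| $0$ | $\mathbb R^d$, the *null* client |
| $2i-1$, for $1\le i\le J$ | $\mathcal C(i,l\alpha)$, $l=1,\dots,\lambda$ |
| $2i$, for $1\le i\le J$ | $\mathcal C(i,l\pi/(2k))$, $l=1,\dots,k$ |
| $2J+1$ | $\mathcal H=\{z:z_d\le z_1\}$ |

The $l$-th client of group $q\ge1$ has probability $\varepsilon^{4q}2^{-l}$. The null client has the remaining probability, which exceeds $1/2$. These probabilities are rational, so uniform sampling from a finite population realizes them.

For $q\le2J$, let $\mathcal C_q$ be the last cone of group $q$. It is contained in every cone of groups $0,\dots,q$. Also, $\mathcal C_{2J}=\mathbb R_+e_d$ meets $\mathcal H$ only at zero. By homogeneity, compactness and (1), there is $\kappa_0>0$ such that
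$$\|F(\theta)\|\,\|\theta\|\ge\Phi(\theta)\ge\kappa_0\|\theta\|^2.\tag{11}$$

**Windows.** For $0\le q\le2J$, a *$q$-window* consists of $\lceil\varepsilon^{-4q-2}/\eta\rceil$ steps. A *restart window* consists of $2b\varepsilon^{-8J-4}$ steps.

Phase $i$ consists of four windows, of types
$$2i-1,\qquad2i,\qquad0,\qquad2i.$$
A *cycle* consists of phases $1,\dots,J$, a restart window and a $0$-window.

**Schedule.** The first $b$ jobs fill a queue. Every later job is answered immediately unless it is *held*. A held job joins the queue, and the oldest queued job is answered instead. Thus the schedule is standard.

After filling the queue, we run one $0$-window and then repeat cycles. We hold:

- the first $b$ draws of $\mathcal C_q$ in each $q$-window with $q$ odd;
- the first $b$ draws of $\mathcal H$ in each restart window;
- the first $b$ null draws in each $0$-window.

If a $0$-window contains fewer than $b$ null draws, we hold every subsequent job. We call this *first-in-first-out (FIFO) mode*.

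Every $0$-window either replaces the whole queue or triggers FIFO mode. Delays are therefore at most $M$ plus twice the cycle length. By (10), the cycle length is at most
$$(8J+4)\varepsilon^{-8J-4}/\eta\le2^{61kJ}b.$$
The schedule is thus admissible on every sample path.

**Regular windows.** Call a $q$-window *regular* if:

1. it contains at most $\varepsilon/\eta$ draws from groups above $q$;
2. it contains at least $1/(\varepsilon\eta)$ draws of $\mathcal C_q$;
3. for odd $q$, at least $b$ of its first $\lfloor1/(2\eta)\rfloor$ draws from group $q$ are $\mathcal C_q$.

The first count has mean at most $4\varepsilon^2/\eta$, and the second has mean at least $2/(\varepsilon\eta)$. Within an odd group, the last client has conditional probability at least $2^{-\lambda}\ge\sqrt\beta$. Its expected count in $\lfloor1/(2\eta)\rfloor$ draws from that group is therefore at least $b/(4\sqrt\beta)$.

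Markov's and Chernoff's inequalities bound the probability of irregularity by
$$8\varepsilon+e^{-1/(32\sqrt\beta)}\le\frac1{100(4J_*+2)},\tag{12}$$
after decreasing $\beta_0$ if necessary.

### C.2 An ideal trajectory grows

Suppose a cycle begins with only null jobs in the queue. During its $J$ phases, define an ideal point $y$, driven by the same draws, as follows.

- In a $q$-window, ignore draws from groups above $q$.
- For any other draw $\mathcal C$ that is not held, replace $y$ by $T_{\mathcal C}y$.
- For a held draw, store $T_{\mathcal C}y-y$. Add this vector to $y$ when the job is answered.
- At the end of a regular $q$-window, project $y$ onto $\mathcal C_q$. At the end of an irregular window, stop.

**Lemma 5.** *Suppose initially $y=e_1+A'e_d$ with $A'\ge0$. With probability at least $0.9$, all $4J$ windows are regular and the final ideal point is $Be_d$ with $B\ge e^{(J-1)/k}$.*

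*Proof.* We show inductively that at the start of phase $i$, the point $y$ is a nonnegative combination of $e_i$ and $e_d$. Below, angle and radius refer to the pair $(y_i,y_{i+1})$. Let $r_i$ be its initial radius. Let $\ell_i\ge0$ be the decrease in log radius during the first two windows, up to stopping. Set $\ell_i=0$ if the phase is not reached.

*Loss from turning.* During these two windows, $y\in\mathcal C(i,0)$. During the second, $y\in\mathcal C(i,G)$. Only the current group can therefore move $y$, and the angle never decreases.

Suppose the boundary ray of a cone lies an angle $\psi>0$ ahead of $y$. Its step multiplies $\tan\psi$ by $1-\eta$ and decreases the log radius by
$$-\tfrac12\ln\big(1-(2\eta-\eta^2)\sin^2\psi\big)\le2\eta\psi^2.$$
It advances the angle by at least $\eta\sin\psi\cos\psi$, which is at least $\eta\psi/2$ when $\psi\le\pi/4$.

Let $\zeta\in\{\alpha,\pi/(2k)\}$ be the spacing of the current group. Given the past, consider the cones ahead of $y$ that would not be held. They have gaps $\psi_0+r\zeta$ and probabilities $p_02^{-r}$, for consecutive $r=0,1,\dots$, where $0<\psi_0\le\zeta$.

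- If there is one such cone, the expected loss is at most $2\eta p_0\zeta\psi_0$. The expected advance is at least $\eta p_0\psi_0/2$.
- If there are several, the expected loss is at most $2\eta p_0\zeta^2\sum_{r\ge0}2^{-r}(r+1)^2=24\eta p_0\zeta^2$. The cone $r=1$ alone contributes expected advance at least $\eta p_0\zeta/4$.

Thus each conditional expected loss is at most $96\zeta$ times the conditional expected advance. The total advance is at most $G$ in the first window and $\pi/2$ in the second.

In each of these windows, the tangent of the gap to the last cone starts at no more than $1/G$. Regularity and (10) reduce it to at most $\varepsilon$. The closing projection therefore loses at most $\varepsilon$ in log radius. Since $\pi/(2k)\le\alpha G$,
$$\mathbb E\ell_i\le96(1+\pi/2)\alpha G+2\varepsilon\le250\alpha G=\frac{\beta G}{400}.\tag{13}$$

*Gain from delay.* Suppose the four windows are regular and $i<J$. The initial angle is zero, so the initial distance to $\mathcal C(i,G)$ is $r_i\sin G$. Each draw from group $2i-1$ moves $y$ by at most $\eta$ times its current distance to this cone. By condition 3, the distance is still at least $\frac12r_i\sin G$ at every held draw.

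Each stored vector has direction $-\sin G\,e_i+\cos G\,e_{i+1}$. The $e_{i+1}$-components of the $b$ stored vectors therefore sum to at least
$$\tfrac12\beta r_i\sin G\cos G\ge\beta Gr_i/4.$$
After the first two windows, $(y_i,y_{i+1})=(0,r_ie^{-\ell_i})$. The $0$-window releases the stored vectors and gives
$$y_{i+1}\ge r_ie^{-\ell_i}(1+\beta G/4).$$
For $i=J$, the stored vectors still have nonnegative $e_{i+1}$-components, so $y_{i+1}\ge r_ie^{-\ell_i}$.

Every cone used in the fourth window contains $e_{i+1}$ and places no constraint on later coordinates. Hence $y_{i+1}$ does not decrease, and later coordinates do not change. The closing projection sets the first $i$ coordinates to zero. This completes the induction.

By (13) and Markov's inequality, $\sum_i\ell_i\le(J-1)\beta G/10$ with probability at least $0.95$. By (12), all windows are regular with probability at least $0.99$. On both events,
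$$\ln B\ge(J-1)\Big(\ln\big(1+\tfrac{\beta G}4\big)-\tfrac{\beta G}{10}\Big)\ge\frac{(J-1)\beta G}{10}\ge\frac{J-1}k.\qquad∎$$

### C.3 The actual trajectory follows it and restarts

Call the state *ready with amplitude $A>0$* if the queue contains only null jobs and
$$\|\theta-Ae_1-A'e_d\|\le2^{-3k}A\qquad\text{for some }A'\in[A,20A/\beta].$$

**Lemma 6.** *Suppose a cycle starts ready with amplitude $A$. The following hold conditionally on the past.*

*(a) With probability at least $0.9$, the $J$ phases end with only null jobs in the queue and $\|\theta\|\ge\frac12e^{(J-1)/k}A$.*

*(b) If $J=J_*$, then with probability at least $1/10$, the cycle ends ready with amplitude at least $10A$, and $\|\theta\|\ge A/2$ throughout.*

*Proof.* Scale so that $A=1$. Start the ideal trajectory at $e_1+A'e_d$, and work on the event of Lemma 5.

Only releases can increase $\|y\|$. Each $0$-window multiplies its running maximum by at most $1+\beta$. By (10), $\|y\|\le2^k$ throughout.

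A step shared by the two trajectories does not increase $\|\theta-y\|$. The error can grow in three ways.

1. An ignored draw adds at most $\eta2^k$. These contribute at most $\varepsilon2^k$ per window.
2. A closing projection adds at most $\varepsilon2^k$. For $q\ge1$, the distance from $y$ to $\mathcal C_q$ never increases in a $q$-window, and it contracts at least $1/(\varepsilon\eta)-b$ times. For $q=0$, the projection is the identity.
3. The releases in a $0$-window add at most $\beta$ times the largest earlier error, since $T_{\mathcal C}-I$ is $\eta$-Lipschitz.

By (10), throughout the phases,
$$\|\theta-y\|\le(1+\beta)^J\big(2^{-3k}+8J\varepsilon2^k\big)\le2^{-k}.$$
The last coordinate $z$ of the actual point at the end of the phases therefore satisfies
$$\tfrac12e^{(J-1)/k}\le z\le2^{k+1}.$$
This proves (a). All cones $\mathcal C(i,s)$ contain $e_d$, so $y_d$ never falls below $A'\ge1$. Thus $\|\theta\|\ge1/2$ during the phases.

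For (b), apply the contraction in item 2 to the actual trajectory in the last window of phase $J$. Including draws from the higher group, its final distance to $\mathcal C_{2J}=\mathbb R_+e_d$ is at most $2\varepsilon2^{k+1}$. Hence
$$\|\theta-ze_d\|\le2^{2-5k}.\tag{14}$$

The number $X$ of draws of $\mathcal H$ in the restart window is binomial with mean $b$. An integer mean of a binomial distribution is also a median [17], so $\mathbb P(X\le b)\ge1/2$. Moreover, $\mathbb P(X\le b/10)\le1/e$. For $b\le9$, this follows from $\mathbb P(X=0)\le e^{-b}$, and for $b\ge10$ it follows from Chernoff's inequality. Therefore
$$\mathbb P(b/10<X\le b)>1/8.$$

Suppose this event occurs and the final $0$-window is regular. All draws of $\mathcal H$ in the restart window are held. All other clients fix $ze_d$, so (14) persists throughout that window. Each stored update is within $\eta2^{2-5k}$ of $\frac{\eta z}2(e_1-e_d)$.

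During the final window, compare $\theta$ with the point that starts at $ze_d$ and adds $\frac{\eta z}2(e_1-e_d)$ whenever one of these updates is released. As in items 1 and 3, the error is at most
$$(1+\beta)2^{2-5k}+\varepsilon2^{k+1}\le2^{-3k}.$$
The comparison point ends at $A_+e_1+(z-A_+)e_d$, where $A_+=\eta Xz/2$. Since $J=J_*$,
$$\frac{\beta z}2\ge A_+\ge\frac{\beta z}{20}\ge\frac1{40\beta}\ge10.$$
The state is therefore ready with amplitude $A_+$. The last coordinate of the comparison point stays at least $z/2$, so the norm bound persists.

The total probability is at least $0.9\cdot\frac18\cdot0.99>\frac1{10}$. ∎

### C.4 From distance to cumulative loss

**Lemma 7.** *Consider a population from Example 1 with a common $L'$, satisfying (11) and $\gamma L'b\le1$. Suppose FIFO mode is used from a deterministic time $t_0$ onward. Let $\Omega\in\mathcal F_{t_0}$ be an event on which $g_j=0$ for all $j\in P_{t_0}$. Then*
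$$8\gamma\sum_t\mathbb E\Phi(\theta_t)\ge\mathbb E\big[\mathbf 1_\Omega\|\theta_{t_0}\|^2\big].$$

*Proof.* Use $P_t,x_t,u_t$ from Appendix B. For these clients,
$$\langle g_t,\theta_t\rangle=2\varphi_{m_t}(\theta_t),\qquad\|g_t\|^2=2L'\varphi_{m_t}(\theta_t).$$
On $\Omega$, we have $x_{t_0}=\theta_{t_0}$. For $t\ge t_0$, only jobs $j$ with $\max(t_0,t-b)\le j<t$ contribute to $u_t$. Hence
$$2\gamma\sum_{t_0\le t<T}|\langle g_t,u_t\rangle|\le2\gamma^2b\sum_{t_0\le t<T}\|g_t\|^2\le4\gamma\sum_{t_0\le t<T}\varphi_{m_t}(\theta_t).$$
Expanding $\|x_{t+1}\|^2$ now gives, on $\Omega$,
$$\|\theta_{t_0}\|^2\le\|x_T\|^2+8\gamma\sum_{t_0\le t<T}\varphi_{m_t}(\theta_t).$$

If the cumulative expected loss is infinite, there is nothing to prove. Otherwise (11) implies $\mathbb E\|\theta_T\|^2\to0$. Since delays are bounded, also $\mathbb E\|x_T\|^2\to0$. Take expectations and let $T\to\infty$. ∎

### C.5 Proof of Proposition 2

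Consider the first $b$ jobs and the initial $0$-window. By Markov's and Chernoff's inequalities, with probability at least $0.9$ they contain at most $\varepsilon/\eta$ non-null draws, and the window contains at least $b$ null draws.

Each non-null job moves the iterate by at most $\eta$ times its largest previous norm. On this event, the norm stays below $\sqrt2e^\varepsilon\le2$, and the total movement is at most $2\varepsilon$. The first cycle therefore starts ready with amplitude one.

For (a), switch to FIFO mode after the first $J$ phases. This preserves admissibility. Lemmas 6(a) and 7 give
$$\gamma\sum_t\mathbb E\Phi(\theta_t)\ge\frac{0.81}{32}e^{2(J-1)/k}\ge\frac{D^2}{100}e^{2(J-1)/k}.$$

For (b), keep repeating cycles. By Lemma 6(b), at every time $t$ in cycle $r+1$,
$$\mathbb E\|\theta_t\|^2\ge0.9\cdot10^{-(r+1)}\cdot\frac{10^{2r}}4\ge\frac{10^r}{50}.$$
Before the first cycle, $\mathbb E\|\theta_t\|^2\ge0.9$. Cycles have a fixed length, so (11) gives the required exponential lower bound. ∎

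### C.6 Proof of Theorem 2

Take
$$\beta=\tfrac12C_1(K\log_2(2K))^{-1/4}\le\gamma Lb.$$
If $C_2$ is large enough in terms of $C_1$, then $K^{-1/2}\le\beta\le\min(\beta_0,K^{-1/8})$. Consequently,
$$kJ_*\lesssim\frac1{\beta^4\log(1/\beta)}\lesssim\frac K{C_1^4},$$
with implied constants independent of $C_1$. Choose $C_1$ large enough that $64kJ_*\le K-1=\log_2(\tau/M)$. Proposition 2(b) now applies. ∎

### C.7 Proof of Theorem 3

First let $\tau\ge C_2M$, increasing $C_2$ where needed. If $\gamma$ satisfies the hypothesis of Theorem 2, then $S(\gamma)=\infty$ by (2). Otherwise set $\beta=\gamma Lb$. Then $\beta\le\min(\beta_0,K^{-1/8})$ and $\beta\asymp\gamma LM$.

Suppose $\beta\le1/\Psi$. Use a single client type with cone $\{0\}$ and $L'=L$, in FIFO mode from the start. Lemma 7 gives $S(\gamma)\ge D^2/(8\gamma)$. This suffices because $\gamma LM\Psi\le2$.

Suppose instead that $\beta>1/\Psi$. Then $\log(1/\beta)\asymp\log K$ and
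$$k\asymp\frac1{\beta^2\log K}\lesssim\sqrt K.$$
For large $C_2$, the integer
$$J=\min\Big\{J_*,\Big\lfloor\frac{K-1}{64k}\Big\rfloor\Big\}$$
is therefore at least two. If $J=J_*$, Proposition 2(b) gives $S(\gamma)=\infty$. Otherwise,
$$\frac{J-1}k\gtrsim\frac K{k^2}\gtrsim\beta^4K\log^2K\asymp(\gamma LM\Psi)^4,$$
and Proposition 2(a) proves the first assertion.

Since $\inf_{x>0}e^{c_1x^4}/x>0$, it follows that $S(\gamma)\gtrsim LD^2M\Psi$ for every $\gamma>0$ when $\tau\ge C_2M$.

When $M\le\tau<C_2M$, the factor $\Psi$ is bounded. For the client with cone $\{0\}$ and $L'=L$, the first $M$ jobs are all issued at $\theta_0$. They already contribute loss $MLD^2/2$.

Finally, Theorem 1 with $\gamma=c_0/(LM\Psi)$ gives the matching upper bound. ∎
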